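# Sharp Error Bounds for Quantized Zero Dynamics Attacks against Stable Sampled-data Systems of Relative Degree One

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zero dynamics attack restricted to quantized values leaves an error in the sampled output. We ask how small this error can be if the state is to diverge. The plant is stable, square, and under feedforward control, and its discretization $(A,B,C)$ has an unstable zero and nonsingular $CB$. For a single input with quantization width $d$, we construct an attack whose error never exceeds $|CB|d$ and is at most $|CB|d/2$ after finitely many steps. The first value is optimal for every such plant. The second halves the smallest bound stated by Kimura and Ishii, and it is optimal for almost every sampling period if the static gain is nonzero. For several inputs and any output norm, the two values become two radii of the lattice $dCB\mathbb Z^m$. We prove that no smaller bounds depending only on $CB$, $d$, and the norm are valid.

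## I. Introduction

When control commands travel over a network, an intruder who alters them can cause physical damage. Zero dynamics attacks are especially hard to notice, because they excite an unstable zero and make the state grow while the output stays close to normal [2], [3]. Sampling can create such zeros even in a minimum phase plant [4], [5].

These attacks rely on an exact cancellation, which quantization destroys. Kimura and Ishii [1] studied the resulting output error for stable single-input single-output (SISO) plants under feedforward control. A closed-loop variant is considered in [6]. The first theorem of [1] uses a dynamic quantizer. For a plant with one unstable zero $\lambda$, it achieves every error level above $(1+|\lambda|)|CB|d/2$. The second theorem states that a certain rounding rule achieves $|CB|(d+\Delta)$ for small $\Delta>0$. No lower bound over all attacks is given. Moreover, that rounding rule does not always make the state diverge, as we show in Section V.

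In this paper, we distinguish the peak error from the error that persists in steady state. For stable square plants with nonsingular $CB$ and an unstable zero, we obtain three results.

1. An explicit attack makes the state diverge exponentially, with peak error at most $\rho$ and steady-state error at most $\mu$. Here $\mu$ is the covering radius of the lattice $dCB\mathbb Z^m$, and $\rho$ is the radius needed for unbiased rounding to this lattice. In the SISO case, $\rho=|CB|d$ and $\mu=|CB|d/2$.
2. For SISO plants, the peak error is always optimal. For every such plant with nonzero static gain, the steady-state error is optimal except for a null set of sampling periods. This exceptional set can be nonempty.
3. For every nonsingular value of $CB$ and every norm, there are plants on which all divergent attacks have errors almost as large as $\rho$ and $\mu$.

Several ingredients come from earlier work. The second stage of our attack is the dynamic quantizer of Azuma and Sugie [7] with zero input. Its error $|CB|d/2$ and its instability for non-minimum phase plants are known and are recalled in [1]. Our task is to trigger this instability with the least peak error. Unbiased rounding to a grid underlies the dual quantization of Pagès and Wilbertz [8]. Our steady-state lower bounds are related to metric results on powers modulo one [9], [10], and one of them adapts the counting argument of Erdős and Kahane [11], [12]. Kronecker's density theorem has been applied to quantized systems in [13].

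Section II states the problem, and Section III introduces the lattice radii. Section IV contains the attack and the lower bounds. Section V gives examples, and Section VI concludes the paper.

**Notation:** We fix an arbitrary norm $\|\cdot\|$ on $\mathbb R^m$, equal to the absolute value if $m=1$. Distances refer to this norm. For a real or complex row vector $\phi$, let $\|\phi\|:=\max\{|\phi p|:p\in\mathbb R^m,\ \|p\|\le1\}$. We write $\operatorname{conv}$ for the convex hull and put $\chi(x):=\exp(2\pi\sqrt{-1}\,x)$. "Null" and "almost every" refer to Lebesgue measure.

## II. Problem formulation

We use the model of [1], allowing $m$ inputs and $m$ outputs.

### A. Sampled-data system under quantized input

The plant is
$$\dot x(t)=A_cx(t)+B_c(v(t)+b(t)),\qquad y(t)=Cx(t).$$
The feedforward input $v[k]$ and the attack $b[k]$ take values in $d\mathbb Z^m$, where $d>0$. They pass through a zero-order hold with period $T$, and the output is sampled with the same period. Put $A:=\exp(A_cT)$ and $B:=\int_0^T\exp(A_ct)\,dt\,B_c$.

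Let $z[k]$ and $e[k]$ be the changes in $x(kT)$ and $y(kT)$ caused by the attack. Then
$$z[k+1]=Az[k]+Bb[k],\qquad e[k]=Cz[k],\qquad z[0]=0. \tag{1}$$

**Assumption 1.** The matrix $A_c$ is Hurwitz and $CB$ is nonsingular.

### B. Quantized attacks

The *peak error* and the *steady-state error* of an attack are
$$E_p:=\sup_k\|e[k]\|,\qquad E_s:=\limsup_{k\to\infty}\|e[k]\|.$$
An attack is $\epsilon$-stealthy in the sense of [1] when $E_p\le\epsilon$.

We call an attack *disruptive* if $z[k]$ is unbounded. Since the plant is stable and $CBb[k]=Cz[k+1]-CAz[k]$, this happens exactly when $b[k]$ is unbounded. It is therefore equivalent to the $\{H_k\}$-disruptive condition of [1] holding for every sequence $\{H_k\}$.

*Problem:* Find the least values of $E_p$ and $E_s$ over all disruptive attacks.

### C. Zero dynamics

With $A_0:=A-B(CB)^{-1}CA$, equation (1) becomes
$$z[k+1]=A_0z[k]+B(CB)^{-1}e[k+1]. \tag{2}$$
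Block elimination gives
$$\lambda^m\det\begin{bmatrix}\lambda I-A&-B\\ C&0\end{bmatrix}=\det(CB)\det(\lambda I-A_0).$$
So the nonzero zeros of the discretized plant are the nonzero eigenvalues of $A_0$. We call a zero *unstable* if its modulus exceeds one. If all zeros have modulus less than one, (2) shows that no attack with bounded error is disruptive.

## III. Lattice quantization

Let $\Lambda:=dCB\mathbb Z^m$. By choosing $b[k]$, the attacker can make $e[k+1]$ equal to any point of $CAz[k]+\Lambda$, and to no other point. We therefore consider the finite sets
$$S_r(x):=\{p\in x+\Lambda:\|p\|\le r\}.$$
Since $\Lambda$ is discrete, for each $x$ and $r$ we have
$$S_{r'}(x)=S_r(x)\quad\text{for all }r'>r\text{ sufficiently close to }r. \tag{3}$$
Define
$$\nu:=\min_{p\in\Lambda\setminus\{0\}}\|p\|,\qquad \mu:=\max_x\operatorname{dist}(x,\Lambda),$$
$$\rho:=\inf\{r:0\in\operatorname{conv}S_r(x)\text{ for all }x\in\mathbb R^m\}.$$
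Thus $\mu$ is the worst error of rounding to a nearest lattice point. Likewise, $\rho$ is the least worst-case error of a randomized rounding whose error has mean zero.

**Lemma 1.**

(a) We have $\mu\le\rho\le2\mu$, and $0\in\operatorname{conv}S_\rho(x)$ for all $x$.

(b) The set $S_\rho(0)$ spans $\mathbb R^m$. In particular, $\nu\le\rho$.

(c) If $m=1$, then $\nu=\rho=2\mu=|CB|d$.

*Proof:* (a) If $r<\mu$, some $S_r(x)$ is empty, so $\rho\ge\mu$. Suppose that $0\notin\operatorname{conv}S_{2\mu}(x)$. Then some row vector $\phi\ne0$ is positive on $S_{2\mu}(x)$. Choose $u$ with $\|u\|=\mu$ and $\phi u=-\mu\|\phi\|$, and choose $p\in x+\Lambda$ within $\mu$ of $u$. Then $p\in S_{2\mu}(x)$ and $\phi p\le0$, a contradiction. Hence $\rho\le2\mu$. The last assertion follows from (3).

(b) Suppose that $\phi\neq0$ vanishes on $S_\rho(0)$. For small $x$ with $\phi x>0$, (3) gives $S_\rho(x)\subset x+S_\rho(0)$. Then $\phi$ is positive on $S_\rho(x)$, contrary to (a).

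(c) Here $\nu=2\mu=|CB|d$, and $\nu\le\rho\le2\mu$. ∎

For $m>1$, the three radii can all differ; see Section V-C.

## IV. Optimal quantized attacks for non-minimum phase systems

We first construct the attack. We then prove lower bounds for a given plant, and finally for the class of plants with a given $CB$.

### A. Quantized attack via two-stage rounding

Let $\lambda$ be an unstable zero. Choose a complex row vector $\ell\ne0$ with $\ell A_0=\lambda\ell$, and set $\eta[k]:=\ell z[k]$ and $\gamma:=\ell B(CB)^{-1}$. By (2),
$$\eta[k+1]=\lambda\eta[k]+\gamma e[k+1]. \tag{4}$$
We have $\gamma\ne0$, since otherwise $\ell A=\lambda\ell$, contradicting stability.

Put $R:=\mu\|\gamma\|/(|\lambda|-1)$. At time $k$, select a point $p[k]$ as follows.

(i) If $|\eta[k]|\le R$, let $p[k]$ maximize $|\lambda\eta[k]+\gamma p|$ over $p\in S_\rho(CAz[k])$.

(ii) If $|\eta[k]|>R$, let $p[k]$ be a point of least norm in $CAz[k]+\Lambda$.

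Then inject
$$b[k]=(CB)^{-1}\bigl(p[k]-CAz[k]\bigr)\in d\mathbb Z^m, \tag{5}$$
which gives $e[k+1]=p[k]$. The whole sequence can be computed from the model (1), without measurements.

**Theorem 1.** Suppose that Assumption 1 holds and $\lambda$ is an unstable zero. Under the attack (5), there are $c>0$ and $k_1\geq1$ such that
$$\|e[k]\|\le\rho\ \ (k\ge0),\qquad \|e[k]\|\le\mu\ \ (k>k_1),\qquad \|z[k]\|_2\ge c|\lambda|^k\ \ (k\ge1).$$
If $m=1$ and $|\lambda|>3/2$, one can take $k_1=1$.

*Proof:* Rule (i) gives an error of norm at most $\rho$, and rule (ii) gives one of norm at most $\mu\le\rho$.

At $k=0$, rule (i) applies, and Lemma 1(b) gives $\eta[1]\ne0$. Whenever rule (i) applies, Lemma 1(a) shows that $\lambda\eta[k]$ is a convex combination of the candidates $\lambda\eta[k]+\gamma p$. Hence $|\eta[k+1]|\ge|\lambda||\eta[k]|$. There is therefore a first time $k_1$ with $|\eta[k_1]|>R$.

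Whenever rule (ii) applies, (4) gives
$$|\eta[k+1]|-R\ge|\lambda||\eta[k]|-\mu\|\gamma\|-R=|\lambda|\bigl(|\eta[k]|-R\bigr).$$
So rule (ii) applies at all $k\ge k_1$. The two growth estimates bound $|\ell z[k]|$ below by a positive multiple of $|\lambda|^k$ for $k\geq1$.

If $m=1$, then $|\eta[1]|=2\mu|\gamma|$, which exceeds $R$ when $|\lambda|>3/2$. ∎

A zero with $|\lambda|=1$ also permits a disruptive $\epsilon$-stealthy attack for every $\epsilon>\rho$. Indeed, (4) still holds with $\gamma\neq0$. Choose $u$ with $\|u\|=\epsilon-\rho$ and $\gamma u\ne0$. Lemma 1(a), applied at $x\mp u$, gives $\pm u\in\operatorname{conv}S_\epsilon(x)$ for all $x$. Using rule (i) with $S_\epsilon$ at every step then yields $|\eta[k+1]|^2\ge|\eta[k]|^2+|\gamma u|^2$.

### B. Lower bounds for a given plant

The peak error is bounded below by the first move of the attacker. The steady-state error is harder to bound, since the attacker may use an arbitrarily long and large transient to reach a favorable state.

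**Theorem 2.**

(a) Under Assumption 1, every nonzero attack has $E_p\ge\nu$.

(b) Fix a continuous-time plant with $A_c$ Hurwitz and nonsingular static gain $-CA_c^{-1}B_c$. For almost every $T>0$, the matrix $CB$ is nonsingular and every disruptive attack has $E_s\ge\nu/2$.

*Proof:* (a) If $b[k]$ is the first nonzero input, then $e[k+1]=CBb[k]$ is a nonzero point of $\Lambda$.

(b) We show that a period admitting a smaller error has many nearby periods that do not admit one.

*Step 1: Recovering the input from derivatives in $T$.* Let $g(t):=CA_c^{-1}\exp(A_ct)B_c$ and
$$G_j(T):=CA^jB=g((j+1)T)-g(jT).$$
All derivatives of $g$ decay exponentially. Hence, for each $i\geq0$, the series $\sum_jG_j^{(i)}(T)$ converges absolutely and locally uniformly in $T>0$.

For each complex $w$ with $|w|\le1$, the function
$$G(T,w):=\sum_{j\ge0}G_j(T)w^j=C(I-wA)^{-1}B$$
is real analytic in $T>0$ and tends to the static gain as $T\to\infty$. Taking $w=0$ shows that $CB$ is singular for only countably many $T$.

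Fix $T_0>0$. If $u\in\mathbb C^m$ satisfies $\partial_T^iG(T_0,w)u=0$ for all $i\geq0$, then $G(T,w)u=0$ for all $T$, and so $u=0$. By compactness of the disc, there is thus $J\ge1$ such that the matrix obtained by stacking $\partial_T^iG(T_0,w)$, $0\le i\le J$, has full column rank for all $|w|\le1$.

This matrix is rational in $w$ and has no pole in the closed disc. By the Smith normal form, it has a rational left inverse with no pole there. That inverse is a causal filter with summable impulse response.

For a fixed input sequence $b$, put
$$f_k(T):=\sum_{j=0}^kG_j(T)b[k-j],\qquad M_N:=\max_{k\le N}\|b[k]\|.$$
Thus $f_k(T)$ is the value of $e[k+1]$ under period $T$. Applying the left inverse gives a constant $c_1$, independent of $N$, with
$$M_N\le c_1\max_{k\le N,\ 0\le i\le J}\|f_k^{(i)}(T_0)\|. \tag{6}$$

*Step 2: A gap in the possible errors.* Fix rationals $0<\theta<\theta'$, an integer $k_0\geq0$, and a string of $k_0+1$ quantized inputs. Let $\mathcal T$ be the set of periods $T$ with the following properties:

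- $CB$ is nonsingular and $\nu>2\theta'$;
- some unbounded attack that begins with the given string satisfies $\|e[k+1]\|\le\theta$ for all $k>k_0$.

These countably many sets cover all periods with nonsingular $CB$ at which a disruptive attack has $E_s<\nu/2$. It suffices to show that $\mathcal T$ is null.

Take $T_0\in\mathcal T$ with an associated attack $b$, and define
$$F_N(T):=\max_{k_0<k\le N}\|f_k(T)\|.$$
We claim that
$$F_N(T)\notin(\theta,\theta')\qquad\text{for all }T\in\mathcal T. \tag{7}$$
Suppose that $T\in\mathcal T$ and $F_N(T)<\theta'$, and let $b'$ be an attack associated with $T$. If $b$ and $b'$ first differ at a time $k\le N$, then $k>k_0$. Under period $T$, their errors at time $k+1$ then differ by a nonzero lattice vector of norm at most $\theta+\theta'<\nu$. This is impossible. So the attacks agree up to time $N$, and $F_N(T)\le\theta$. This proves (7).

*Step 3: Intervals that miss $\mathcal T$.* We have $M_N\to\infty$, whereas the terms of (6) with $i=0$ or $k\le k_0$ are bounded. For large $N$, the maximum in (6) is therefore attained with $i\ge1$ and $k>k_0$.

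By equivalence of norms, there is $W>0$ with the following property: every $\mathbb R^m$-valued polynomial of degree at most $J$ that has a coefficient of norm $W$ attains norm at least $\theta'$ on $[0,1]$. Define $s_N>0$ by
$$\max_{k_0<k\le N,\ 1\le i\le J}\frac{\|f_k^{(i)}(T_0)\|\,s_N^i}{i!}=W.$$
By (6), $M_Ns_N^i\le c_1J!\,W$ for some $i\in\{1,\dots,J\}$. Hence $s_N\to0$ and $M_Ns_N^{J+1}\to0$.

Let $P_k(t)$ be the Taylor polynomial of degree $J$ of $t\mapsto f_k(T_0+s_Nt)$ at zero, and put $\Phi_N(t):=\max_{k_0<k\le N}\|P_k(t)\|$. Near $T_0$ we have $\|f_k^{(J+1)}\|=O(M_N)$ uniformly in $k\le N$. Therefore
$$\max_{0\le t\le1}|F_N(T_0+s_Nt)-\Phi_N(t)|\to0. \tag{8}$$

On $[0,1]$, the function $\Phi_N$ has Lipschitz constant at most $J^2W$. It satisfies $\Phi_N(0)\le\theta$ and $\max\Phi_N\ge\theta'$. Consequently, it lies in the middle third of $[\theta,\theta']$ on an interval of length at least $(\theta'-\theta)/(3J^2W)$.

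By (7) and (8), for all large $N$ the interval $[T_0,T_0+s_N]$ contains an open interval that misses $\mathcal T$ and whose length is a fixed fraction of $s_N$. This open interval also misses the closure $\overline{\mathcal T}$. Thus no point of $\mathcal T$ is a density point of $\overline{\mathcal T}$. By the Lebesgue density theorem, $\mathcal T$ is null. ∎

Lemma 1(c) shows that Theorems 1 and 2 match in the setting of [1].

**Corollary 1.** Fix a stable SISO plant, and consider the periods $T$ for which $CB\ne0$ and there is an unstable zero.

(a) For each such $T$, a disruptive $\epsilon$-stealthy attack exists if and only if $\epsilon\ge|CB|d$.

(b) If the static gain is nonzero, then for almost every such $T$ the least steady-state error of a disruptive attack is $|CB|d/2$.

The attack (5) attains both minima.

### C. Optimality of both radii for several inputs

For $m>1$, the lower bounds of Theorem 2 can be smaller than $\rho$ and $\mu$. Nevertheless, neither radius can be improved from knowledge of $CB$ alone.

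**Theorem 3.** Fix $m\geq1$, $T>0$, $d>0$, the norm, and a nonsingular matrix $\Gamma\in\mathbb R^{m\times m}$. Let $\rho$ and $\mu$ be the radii of $\Lambda=d\Gamma\mathbb Z^m$, and let $0<\delta<\mu$. There is a stable, controllable, and observable plant of order $m+1$ whose discretization has $CB=\Gamma$ and an unstable zero, and on which every disruptive attack satisfies
$$E_p>\rho-\delta\qquad\text{and}\qquad E_s\ge\mu-\delta.$$

We need a lemma on geometric sequences. It must hold for all multipliers $\xi$ at once, because the attacker influences $\xi$.

**Lemma 2.** Let $\mathcal A\subset\mathbb R\setminus\{0\}$ be finite and nonempty, and let $c>0$. There is an integer $L\geq1$ for which numbers $\lambda>1$ arbitrarily close to $1$ have the following property. For every real $\xi\ne0$, infinitely many $k$ satisfy
$$\max_{a\in\mathcal A}\Bigl|\frac1L\sum_{j=0}^{L-1}\chi(a\xi\lambda^{k+j})\Bigr|<c. \tag{9}$$

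*Proof:* We combine Erdős–Kahane counting with a mean-square estimate of large sieve type. Put
$$a_*:=\max_{a\in\mathcal A}|a|,\qquad \kappa:=\min\Bigl\{1,\frac c{8\pi a_*}\Bigr\},\qquad D:=\frac{24}{\kappa c^2}\sum_{a\in\mathcal A}\Bigl(18+\frac1{|a|}\Bigr).$$
Choose an integer $Q>\max\{D,1\}$ and let $L:=Q^2$. We show that, for each large integer $N$, the number $\lambda=M^{1/N}$ has the stated property for almost every $M\in[Q,2Q]$.

Write $t:=(\log M)/N$ and $\psi_j(t):=(\exp(jt)-1)/t$. For large $N$ we have $Lt\le1$, and then
$$|\psi_j(t)-j|\le L^2t,\qquad |\psi_j'(t)|\le2L^2\qquad(0\le j<L). \tag{10}$$

Call a pair $(u,M)$ with $u\ge1$ *bad* if the numbers $u_i:=uM^i$ satisfy
$$\max_{a\in\mathcal A}\Bigl|\frac1L\sum_{j=0}^{L-1}\chi\bigl(au_i\psi_j(t)\bigr)\Bigr|\ge c\qquad\text{for all }i\ge0.$$
Suppose that the property fails for $\lambda$ and some $\xi$. By complex conjugation we may assume $\xi>0$. For $u=t\xi M^{i_0}$ we have
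$$\xi\lambda^{(i+i_0)N+j}=u_i/t+u_i\psi_j(t).$$
So $(u,M)$ is bad when $i_0$ is large. It remains to show that the values of $M$ occurring in bad pairs form a null set.

Encode a bad pair by the integers $l_i:=\lfloor Lu_i\rfloor$. Suppose that bad pairs $(u,M)$ and $(u',M')$ share $l_{i-2}$ and $l_{i-1}$. From
$$u_{i-2}(M-M')=u_{i-1}-u'_{i-1}+M'(u'_{i-2}-u_{i-2})$$
we obtain
$$u_{i-2}|M-M'|\le(1+2Q)/L\le3/Q. \tag{11}$$
With $t':=(\log M')/N$, it follows that
$$|u_i-u_i'|\le u_{i-1}|M-M'|+\frac{2Q}L\le8,\qquad u_i|t-t'|\le4Q^2u_{i-2}\frac{|M-M'|}{NQ}\le\frac{12}N.$$
Together with (10), these bounds give
$$\bigl|u_i'\psi_j(t')-u_i\psi_j(t)-j(u_i'-u_i)\bigr|\le\frac{(8\log(2Q)+24)L^2}{N}.$$
Take $N$ so large that the right-hand side is at most $c/(4\pi a_*)$.

Hold $(u,M)$ fixed and define
$$F_a(s):=\frac1L\sum_{j=0}^{L-1}\chi\bigl(au_i\psi_j(t)+ajs\bigr).$$
Since $(u',M')$ is bad, $|F_a(u_i'-u_i)|\ge c/2$ for some $a$. The function $F_a$ has Lipschitz constant at most $2\pi a_*L$. Hence $\sum_a|F_a|^2\ge c^2/16$ on the interval of radius $\kappa/L$ centered at $u_i'-u_i$.

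Choose one such interval for each possible value of $l_i'$. These intervals lie in $[-9,9]$, and no point belongs to more than three of them. On the other hand, $F_a$ has period $1/|a|$ and mean square $1/L$, so
$$\int_{-9}^9|F_a(s)|^2\,ds\le\frac{18+1/|a|}{L}.$$
Comparing the two estimates shows that there are at most $D$ intervals. Thus two consecutive code entries leave at most $D$ choices for the next one.

For fixed $(l_0,l_1)$, there are consequently at most $D^i$ strings $(l_0,\dots,l_{i+1})$. By (11), each string confines $M$ to a set of diameter at most $3Q^{-i-1}$. Since $D<Q$, the sum of these diameters tends to zero. A countable union over $(l_0,l_1)$ completes the proof. ∎

*Proof of Theorem 3:* We build a plant whose zero dynamics move along a line that is dense modulo $\Lambda$. Put $\epsilon:=\rho-\delta>0$.

*Step 1: Choice of parameters.* Since $\epsilon<\rho$, there are a point $x_1$ and a real row vector $\phi\ne0$ that is positive on the possibly empty set $S_\epsilon(x_1)$. By (3), there are $r,c_0>0$ such that
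$$\|p\|\le\epsilon,\quad\operatorname{dist}(p,x_1+\Lambda)\le r\quad\Longrightarrow\quad\phi p\ge c_0. \tag{12}$$

Let $\Lambda^*$ be the set of row vectors $\beta$ with $\beta\Lambda\subset\mathbb Z$. By avoiding countably many hyperplanes and rescaling, choose $h\in\mathbb R^m$ with $\phi h=1$ and $\beta h\ne0$ for all nonzero $\beta\in\Lambda^*$. Kronecker's theorem states that the half-line $\{th:t>0\}$ is then dense modulo $\Lambda$. So there are $0<t_0<t_1$ with
$$\operatorname{dist}(th,x_1+\Lambda)\le r/2\qquad(t_0\le t\le t_1). \tag{13}$$

Next take a real trigonometric polynomial $f(x)=\sum_{\beta\in\Lambda^*}f_\beta\chi(\beta x)$ with mean $f_0>0$, such that $f(x)\le0$ whenever $\operatorname{dist}(x,\Lambda)>\delta/3$. To obtain one, take a continuous periodic bump of mean $3$ supported within $\delta/3$ of $\Lambda$, subtract $1$, and approximate uniformly within $1$. Let $L$ be given by Lemma 2 for
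$$\mathcal A=\{\beta h:\beta\ne0,\ f_\beta\ne0\},\qquad c=f_0\Big/\sum_\beta|f_\beta|.$$
Whenever (9) holds, the average of $f(\xi\lambda^{k+j}h-x)$ over $0\le j<L$ is positive for every $x$. Hence (9) implies
$$\min_{0\le j<L}\operatorname{dist}(\xi\lambda^{k+j}h,\ x+\Lambda)\le\delta/3\qquad\text{for all }x. \tag{14}$$

Choose $0<\sigma\le1/8$ so small that
$$\sigma\epsilon\le\frac r2,\qquad \sigma\epsilon\|\phi\|\le\frac{t_1-t_0}2,\qquad \sigma\mu\bigl(1+2L\|\phi\|\|h\|\bigr)\le\frac\delta3. \tag{15}$$
Finally, choose $\lambda=1+\tau$ from Lemma 2 with
$$0<\tau\le\sigma,\qquad \tau t_1\le\min\{\sigma c_0,\ (t_1-t_0)/2\}. \tag{16}$$

*Step 2: The plant.* Let the state be $z=(e,\eta)\in\mathbb R^m\times\mathbb R$, with output $e$ and dynamics
$$\begin{aligned}e[k+1]&=\sigma e[k]+h\eta[k]+\Gamma b[k],\\ \eta[k+1]&=\lambda\eta[k]-\sigma\phi e[k+1].\end{aligned} \tag{17}$$
This is (1) with
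$$A=\begin{bmatrix}\sigma I&h\\-\sigma^2\phi&\lambda-\sigma\end{bmatrix},\qquad B=\begin{bmatrix}\Gamma\\-\sigma\phi\Gamma\end{bmatrix},\qquad C=\begin{bmatrix}I&0\end{bmatrix}.$$
We have $CB=\Gamma$, and $\lambda$ is a zero. The system is observable because $h\ne0$. It is controllable because real inputs can assign $e[1]$ and $e[2]$ freely, and $\eta[2]=-\sigma\phi(\lambda e[1]+e[2])$.

The matrix $A$ equals $\sigma I$ on $\ker\phi\times\{0\}$. On the complementary invariant plane spanned by $(h,0)$ and $(0,1)$, its characteristic polynomial is $s^2-\lambda s+\sigma\lambda$. This polynomial is positive at $0$ and $1$ and negative at $1/2$. Thus $A$ is diagonalizable with eigenvalues in $(0,1)$, and $A=\exp(A_cT)$ for a real Hurwitz matrix $A_c$. Setting $B_c:=(A-I)^{-1}A_cB$ gives a continuous-time plant with this discretization. It inherits controllability and observability.

*Step 3: Peak error.* Suppose that $E_p\le\epsilon$. We prove by induction that $|\eta[k]|\le t_1$, starting from $\eta[0]=0$. If this holds at time $k$, then (15)–(17) give
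$$|\eta[k+1]-\eta[k]|\le t_1-t_0.$$
So $\eta[k]\le t_0$ implies $\eta[k+1]\le t_1$.

If instead $t_0\le\eta[k]\le t_1$, then (13), (15), and (17) place $e[k+1]$ within $r$ of $x_1+\Lambda$. By (12) and (16),
$$\eta[k+1]\le\eta[k]+\tau t_1-\sigma c_0\le t_1.$$
The same argument for the attack $-b$ gives $\eta[k+1]\ge-t_1$. The state is therefore bounded, and the attack is not disruptive.

*Step 4: Steady-state error.* Suppose that a disruptive attack has $E_s<\mu-\delta$. The sequence
$$\omega[k]:=\sigma\sum_{j\ge1}\lambda^{-j}\phi e[k+j]$$
is bounded and satisfies the second equation of (17). Hence $\eta[k]=\xi\lambda^k+\omega[k]$ for some $\xi$, and disruptiveness forces $\xi\ne0$. For large $k$ we have $|\omega[k]|\le\sigma\mu\|\phi\|/\tau$, and so
$$|\omega[k+1]-\omega[k]|\le2\sigma\mu\|\phi\|. \tag{18}$$

Choose $x_2$ with $\operatorname{dist}(x_2,\Lambda)=\mu$. By Lemma 2, (14) holds for arbitrarily large $k$. Apply it with $x=x_2-\omega[k]h$, and let $j$ attain the minimum. Equations (15), (17), and (18) give
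$$\operatorname{dist}(e[k+j+1],\ x_2+\Lambda)\le\frac\delta3+\sigma\mu+2L\sigma\mu\|\phi\|\|h\|\le\frac{2\delta}3.$$
Every point of $x_2+\Lambda$ has norm at least $\mu$. Hence $E_s\ge\mu-2\delta/3$, a contradiction. ∎

## V. Examples

### A. Comparison with earlier attacks

Consider the fourth-order plant of [1, Section V], with $T=0.5$ and $d=1$. Its unstable zero is approximately $-3.21$, so Theorem 1 applies with $k_1=1$. The first three rows below are the bounds reported in [1].

| Attack | Error bound for all $k$ | Error bound for $k\ge2$ |
|---|---|---|
| Static quantization | 5.717 | 5.717 |
| Dynamic quantization | 0.038 | 0.038 |
| $\epsilon$-stealthy approach | 0.018 | 0.018 |
| Attack (5) | 0.018 | 0.009 |

The $\epsilon$-stealthy approach can also fail to be disruptive. The proof of Theorem 2 in the cited version of [1] infers divergence from a persistently nonzero input to an unstable system. Such an input can still produce a bounded trajectory.

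To see this, take $d=\epsilon=1$ and a minimal realization of
$$P(\zeta)=\frac{\zeta^4+0.9\zeta^3+0.1\zeta^2+0.9\zeta-0.05}{(\zeta-\alpha)^5},\qquad\alpha=10^{-3}.$$
Since $0<\alpha<1$, this is the discretization of a stable controllable plant, and $CB=1$. The numerator equals $7.35$ at $-2$ and $-0.75$ at $-1$, so there is an unstable zero. The rule of [1] selects the point $e[k+1]\in CAz[k]+\mathbb Z$ nearest to $1/2+\Delta$.

Apply the periodic input $b=1,0,0,0,1,0,0,0,\dots$. With $\alpha=0$, it would give $e[1]=1$ and $e[k]\in\{0.1,0.9,0.95\}$ for $k\ge2$. Passing to $\alpha=10^{-3}$ preserves $e[1]$ and changes the other values by at most
$$2.95\bigl((1-\alpha)^{-5}-1\bigr)<0.015.$$
For every $0<\Delta<0.08$, all errors $e[k]$ with $k\geq1$ thus lie in $(\Delta,1+\Delta)$. By induction, the rule generates exactly this bounded input. Theorem 1 supplies a disruptive attack for the same plant with peak error $1$.

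### B. An exceptional sampling period

Consider the plant $1/(s+1)^3$, for which $CB>0$ at every $T$. The monic numerator of its discretization tends to $\zeta^2+4\zeta+1$ as $T\to0$, by [5]. It tends to $\zeta^2$ as $T\to\infty$, because $A_0\to0$. These limits have opposite signs at $\zeta=-3$, so $\lambda=-3$ is a zero for some $T$.

At that period, $b[k]=d\lambda^k$ is a disruptive quantized attack, and
$$e[k]=dC(\lambda I-A)^{-1}(\lambda^kI-A^k)B=-dC(\lambda I-A)^{-1}A^kB\to0.$$
Thus "almost every" cannot be replaced by "every" in Theorem 2(b).

### C. Several inputs with the Euclidean norm

Let $\Lambda=\mathbb Z^m$ with the Euclidean norm. Then $\nu=1$ and $\mu=\sqrt m/2$. We show that $\rho=\sqrt{m+3}/2$.

For small $s>0$, any convex combination of integer points equal to $(s,\frac12,\dots,\frac12)$ uses a point with first coordinate at least $1$. Letting $s\to0$ gives $\rho^2\ge1+(m-1)/4$.

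For the reverse inequality, symmetry allows us to take $x\in[0,\frac12]^m$. This point belongs to the polytope
$$\Bigl\{y\in[0,1]^m:\sum_i(1-2x_i)(y_i-x_i)=0\Bigr\},$$
whose vertices lie on edges of the cube. So $x$ is a convex combination of endpoints of those edges. An endpoint $p$ of such an edge in direction $j$ satisfies
$$\|p-x\|^2=\sum_ix_i^2+\sum_i(1-2x_i)p_i\le\sum_ix_i(1-x_i)+1-2x_j\le\frac{m+3}4.$$

## VI. Conclusion

For stable SISO plants under feedforward control with $CB\ne0$ and an unstable zero, the least peak error of a disruptive quantized attack is $|CB|d$. If the static gain is nonzero, the least steady-state error is $|CB|d/2$ outside a null set of sampling periods. For stable square plants with nonsingular $CB$ and an unstable zero, the lattice radii $\rho$ and $\mu$ are the best bounds determined by $CB$, $d$, and the norm. One attack meets both bounds.

We have not determined the exact minima for each individual multi-input plant, or which sampling periods are exceptional. Plants with singular $CB$ also remain to be treated.
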